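# Dense ReLU Networks with Spatially Dependent Covariates: Minimax Rates and a Phase Transition at the Sard Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression from $n$ time points with $m$ measurements each. The covariates recorded at one time are spatially dependent and lie on a random $k$-dimensional subset of $[0,1]^d$, such as a track or a surface. The regression function is a hierarchical composition whose hardest component has smoothness $p$ and $K$ inputs. For independent covariates the known rate is $(nm)^{-2p/(2p+K)}+n^{-1}$. We prove that, once $d$ exceeds an explicit threshold, the minimax rate up to logarithms is

$$(nm)^{-\frac{2p}{2p+K}}+n^{-\frac{2p}{2p+K(1-k/d)}},$$

and that least squares over sums of clipped dense ReLU networks attains it. The ambient dimension thus returns to the exponent, and the benefit of dense spatial sampling fades as $d$ grows. When all components have the same type, this exponent holds exactly for $d\ge pK$, the range in which Sard's theorem stops constraining the inner functions. For $k\le p$ and $K\ge 2p+k$ we determine the exponent in every dimension $d\ge K$. It has three phases.

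## 1 Introduction

Deep networks can estimate a composition of low-dimensional smooth functions at a rate whose exponent is free of the ambient dimension (Schmidt-Hieber, 2020; Kohler and Langer, 2021). Madrid Padilla et al. (2024) carried this result over to temporal-spatial data. With $n$ time points and $m$ measurements per time, their rate is, up to logarithms,

$$(nm)^{-\frac{2p}{2p+K}}+\frac1n. \tag{1}$$

The same two terms appear throughout the theory of repeated measurements (Cai and Yuan, 2011; Yan, Yao and Zhou, 2025; Li, 2026). They suggest that spatial dependence costs only $1/n$, and that enough sensors make the problem parametric.

The results giving (1) assume that the $m$ covariate vectors recorded at one time are independent. Only the noise is spatially dependent. In applications the covariates are spatial fields too. In the ozone study of Madrid Padilla et al., for instance, temperature and wind on a given day are functions of position, so that day's covariate vectors lie on a surface in covariate space. More sensors fill in the surface, but only another day reveals another surface. This differs from the usual manifold hypothesis, under which one low-dimensional set carries all the data.

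We ask what replaces (1) in this situation. For continuously observed processes, kernel estimators are known to gain from seeing a whole path, by an amount determined by the path's regularity (Castellana and Leadbetter, 1986; Blanke and Bosq, 2008). The natural guess is that a $k$-dimensional set removes $k$ of the $K$ relevant dimensions, which would give $1/n$ when $K\le k$. We show that this guess fails in high ambient dimension. We know of no earlier minimax result for compositional classes under such sampling.

### 1.1 Temporal-Spatial Model

The data are

$$y_{ij}=f^*(x_{ij})+\gamma_i(x_{ij})+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m,$$

with covariates $x_{ij}\in[0,1]^d$, spatial noise $\gamma_i$ and measurement errors $\epsilon_{ij}$. Put $e_{ij}=\gamma_i(x_{ij})+\epsilon_{ij}$, and call $Z_i=(x_{ij},y_{ij})_{j\le m}$ the $i$-th *snapshot*. The least squares estimator over a class $\mathfrak F$ is a measurable choice of

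$$\hat f\in\arg\min_{f\in\mathfrak F}\frac1{nm}\sum_{i,j}\bigl(y_{ij}-f(x_{ij})\bigr)^2. \tag{2}$$

### 1.2 Summary of Results

**The parametric term becomes nonparametric.** Theorem 1 gives the rate in the abstract. A $k$-dimensional snapshot removes the *fraction* $k/d$ of the $K$ relevant dimensions. The lower bound holds for each design satisfying our assumptions.

**Arbitrary dependence within a snapshot.** Theorem 2 is an oracle inequality that assumes nothing about how covariates or errors depend on each other within a snapshot. It bounds the stochastic error of a network with $V$ parameters by the worst variance of a $V$-term orthogonal series estimator, plus a remainder.

**A phase transition.** A $C^p$ map from $\mathbb R^d$ to $\mathbb R^K$ sends the zeros of its derivative to a set of dimension at most $d/p$. That set can be $K$-dimensional only if $d\ge pK$. Theorems 3 and 4 show that the minimax exponent changes form at exactly this point.

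### 1.3 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$, where $P$ is the law of $x_{ij}$. Lebesgue measure is $|A|$, covering numbers are $\mathcal N$, and $|x-x'|_\circ=\min_{z\in\mathbb Z^d}|x-x'+z|$ is the periodic distance. The $C^p$ norm is the largest of the suprema of the derivatives of order less than $p$ and the $(p-\lceil p\rceil+1)$-Hölder constants of those of order $\lceil p\rceil-1$.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d$ and on the constants in the assumptions. They do not depend on $n$ or $m$. Terms $o(1)$ refer to $n\to\infty$ and are uniform in $m$.

### 1.4 Outline

Section 2 defines the function classes. Section 3 gives the main result, Section 4 the phase transition, and Section 5 the open cases. All proofs are in the Supplementary Material.

## 2 Overview of the Function and Network Classes

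**Definition 1** (Hierarchical composition model; Kohler and Langer, 2021). Fix a finite set $\mathcal P\subset[1,\infty)\times\mathbb Z^+$ and an integer $C_0\ge1$. A *component* is a function $u:\mathbb R^{K'}\to\mathbb R$ with $\|u\|_{C^{p'}}\le C_0$ for some $(p',K')\in\mathcal P$. The class $\mathcal H(0,\mathcal P)$ consists of the coordinate functions $x\mapsto x^{(\nu)}$. The class $\mathcal H=\mathcal H(l,\mathcal P)$ consists of all $u(f_1,\dots,f_{K'})$, where $u$ is a component and $f_1,\dots,f_{K'}\in\mathcal H(l-1,\mathcal P)$.

Throughout, $(p,K)\in\mathcal P$ minimizes $p'/K'$. We put $s=p/K$ and let $q$ be the smallest smoothness in $\mathcal P$.

Let $\mathcal F(L,r,W)$ be the class of fully connected ReLU networks with at most $L$ hidden layers, at most $r$ neurons per layer, and parameters bounded by $W$. We use the following approximation result (Fan and Gu, 2024; Nagler and Langer, 2026, Theorems 3.1 and 4.4). There is a constant $c_0$ such that, for all $f\in\mathcal H$ and all integers $N\ge2$,

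$$\min_{u\in\mathcal F(c_0,\,c_0N,\,N^{c_0})}\ \sup_{[0,1]^d}|f-u|\le c_0N^{-2s}. \tag{3}$$

**Definition 2** (Cascade). Let $V=4^J$, let $B$ be a sufficiently large constant, and let $\mathrm{clip}_b(y)=\max\{-b,\min(y,b)\}$. Define

$$\mathcal C_V=\Bigl\{\sum_{t=1}^J\mathrm{clip}_{B4^{-ts}}(\phi_t):\ \phi_t\in\mathcal F(B,\,B2^t,\,2^{Bt})\Bigr\}.$$

A cascade is a ReLU network of bounded depth and width $O(\sqrt V)$, with $O(V)$ parameters. Its larger blocks may make only smaller corrections. Sums of networks with decreasing amplitudes are also used in scientific computing (Wang and Lai, 2024).

## 3 ReLU Networks for Spatially Dependent Covariates

### 3.1 Main Result

**Assumption 1** (Temporal dependence and noise).

**a.** The snapshots are identically distributed and $\beta$-mixing, with $\beta(u)\le C_\beta e^{-u/C_\beta}$. Every $x_{ij}$ has law $P$.

**b.** Given $(x_{i1},\dots,x_{im})$, each $e_{ij}$ has mean zero and $\exp(e_{ij}^2/\sigma^2)$ has mean at most $2$.

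**Assumption 2** ($k$-dimensional snapshots). There are $0<k<d/2$ and $C_1$ such that:

**a.** $P$ has a density with values in $[1/C_1,C_1]$.

**b.** For $j\ne j'$, the pair $(x_{1j},x_{1j'})$ has a density bounded by $C_1|x-x'|_\circ^{k-d}$.

**c.** $\mathbb E\,\mathcal N(\rho,\{x_{11},\dots,x_{1m}\},|\cdot|)\le C_1\rho^{-k}$ for $0<\rho\le1$.

Part b says that a snapshot is at least $k$-dimensional and has no fixed orientation. It is used only for upper bounds. Part c says that a snapshot is at most $k$-dimensional, and is used only for lower bounds.

For an example, let the sites $t_{ij}$ be uniform on $[0,1]^{k_0}$ and the shifts $U_i$ uniform on $[0,1]^d$. Let $X_i$ be a continuous centered Gaussian field with $d$ i.i.d. coordinates, whose increments have variance of order $|t-t'|^{2\alpha}$. With these ingredients independent, the covariates $x_{ij}=U_i+X_i(t_{ij})\bmod 1$ satisfy Assumption 2 with $k=k_0/\alpha$, provided $k<d/2$ (Section S6). Smooth tracks have $k=1$. Smooth surfaces and Brownian tracks have $k=2$.

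**Assumption 3** (Regression function).

**a.** $f^*\in\mathcal H(l,\mathcal P)$.

**b.** Some pair in $\mathcal P$ has at least two inputs, $l\ge2d+2$, and $C_0$ exceeds a constant depending only on $d$ and $\mathcal P$.

Part b lets the class form sums. It is used only for lower bounds.

Fix any law of $(x_{11},\dots,x_{1m})$ satisfying Assumption 2, and define

$$\mathcal R_{nm}=\inf_{\tilde f}\sup\mathbb E\|\tilde f-f^*\|^2.$$

Here the snapshots are independent, and the supremum is over $f^*\in\mathcal H$ and noise laws satisfying Assumption 1b.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $n\ge4$ and $k\le pd/K$. Put*

$$\psi_{nm}=(nm)^{-\frac{2p}{2p+K}}+n^{-\frac{2p}{2p+K(1-k/d)}}.$$

*(a) The estimator (2) over $\mathcal C_V$, with $V\asymp\psi_{nm}^{-1/(2s)}$, satisfies $\mathbb E\|\hat f-f^*\|^2\lesssim\psi_{nm}\log^6n$.*

*(b) If $d>qK$, then $\mathcal R_{nm}\gtrsim\psi_{nm}$.*

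The logarithmic factor does not involve $m$, which may be arbitrarily large. For fixed $\mathcal P$ and $k$, the three conditions $d>2k$, $d\ge kK/p$ and $d>qK$ hold for all large $d$.

### 3.2 General Function-Class Bound

Define the snapshot averages

$$\zeta_i^1(g)=\frac1m\sum_jg(x_{ij}),\qquad \zeta_i^e(g)=\frac1m\sum_je_{ij}g(x_{ij}),$$

and let

$$D(V)=\sup\sum_u\mathbb E\bigl[\zeta_1^1(\varphi_u)^2+\zeta_1^e(\varphi_u)^2\bigr].$$

The supremum is over orthonormal families $(\varphi_u)$ in $L_2(P)$ with at most $V$ members. Always $1\le D(V)\le(1+\sigma^2)V$.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $s>0$, $n\ge2$, and let $V\le n$ be a positive integer. Suppose that $f^*$ and the members of $\mathfrak F$ are bounded by $C_2$, and that*

$$\log\mathcal N(\eta,\mathfrak F,\|\cdot\|_\infty)\le C_2\min(V,\eta^{-1/s})\log n\qquad(1/n\le\eta\le1). \tag{4}$$

*Then the estimator (2) satisfies*

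$$\mathbb E\|\hat f-f^*\|^2\lesssim\inf_{f\in\mathfrak F}\|f-f^*\|^2+\frac{D(V)+V^{1-s}}{n}\log^6n.$$

Under Assumption 2 we show that $D(V)\lesssim V/m+V^{1-k/d}$. This gives Theorem 1(a).

### 3.3 Lower Bound in Every Dimension

The quantity $D(V)$ is a supremum over all linear models in $d$ variables, so it may look too pessimistic for compositions of $K$-variate functions. The worst linear model consists of $V$ bumps on disjoint small cubes in $\mathbb R^d$. Lemma 3 shows that, when $d>qK$, the class $\mathcal H$ contains such a system with amplitude $V^{-s}$, the largest that its entropy allows. In general, put

$$\kappa=\max\Bigl\{K-k,\ (d-k)\min\Bigl(\frac Kd,\frac1q\Bigr)\Bigr\}.$$

**Theorem 3.** *Under Assumptions 2 and 3, for every $d\ge K$,*

$$\mathcal R_{nm}\gtrsim(nm)^{-\frac{2p}{2p+K}}+n^{-\frac{2p}{2p+\kappa}-o(1)}.$$

*The term $o(1)$ is absent when $d>qK$.*

Since $\kappa>0$, no value of $m$ gives the parametric rate.

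**Remark 1.** This last conclusion does not need rough spatial noise. Suppose that $d>qK$ and that $\gamma_i$ must have $a$ bounded mean-square derivatives, where $k+2a<d$. The proof then gives the second term of $\psi_{nm}$ as a lower bound, with $k+2a$ in place of $k$.

## 4 Theoretical Results below the Sard Threshold

### 4.1 The Phase Transition

**Theorem 4.** *Suppose that Assumptions 2 and 3 hold with $\mathcal P=\{(p,K)\}$.*

*(a) Let $d>K$, $k\le pd/K$ and $m\ge n$. If $d\ge pK$, then*

$$\mathcal R_{nm}=n^{-\frac{2p}{2p+K(1-k/d)}+o(1)}.$$

*If $d<pK$, then $\mathcal R_{nm}$ is smaller than this by a positive power of $n$.*

*(b) Let $k\le p$ and $K\ge2p+k$. Then, for all $d\ge K$ and all $m$,*

$$\mathcal R_{nm}=n^{o(1)}\Bigl\{(nm)^{-\frac{2p}{2p+K}}+n^{-\frac{2p}{2p+\kappa}}\Bigr\}.$$

For $d<pK$, the upper bounds use a two-stage estimator that is not a ReLU network.

### 4.2 Summary of Rates and Dominant Regimes

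The table lists $\kappa$ for $\mathcal P=\{(p,K)\}$, under the hypotheses of the result cited. In each row the second term of the rate dominates once $m$ exceeds $n^{(K-\kappa)/(2p+\kappa)}$.

| Covariates within a snapshot | Ambient dimension | $\kappa$ | Result |
|---|---|---|---|
| independent | $d\ge K$ | $0$ | Madrid Padilla et al. (2024) |
| $k$-dimensional | $K\le d\le p(K-k)+k$ | $K-k$ | Theorem 4(b) |
| $k$-dimensional | $p(K-k)+k\le d\le pK$ | $(d-k)/p$ | Theorem 4(b) |
| $k$-dimensional | $d>pK$ | $K(1-k/d)$ | Theorem 1 |

For example, take $p=K=2$ and $d=10$. With independent covariates, increasing $m$ from $1$ to $n^{1/2}$ improves the risk from $n^{-2/3}$ to $n^{-1}$. With covariates on a surface, the improvement stops at $m\asymp n^{1/14}$, and the risk stays at $n^{-5/7}$.

## 5 Conclusion

The term $1/n$ in temporal-spatial regression relies on the independence of the covariates within a snapshot. For spatially dependent covariates it is replaced by a nonparametric term that involves the ambient dimension. In high dimension, cascades of dense ReLU networks attain the resulting minimax rate.

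Several questions remain open. For $K<d<pK$ outside the range of Theorem 4(b), we prove that the exponent changes but do not identify it. Our matching bounds do not cover $k\ge d/2$, $k>pd/K$, or classes of smooth spatial noise. The network estimator is a global minimizer tuned to $s$ and $k$, and we do not address its computation or whether the clipping is necessary.

---

# Supplementary Material

## S1 Outline of the Proofs

Theorem 2 combines two chaining arguments. The first uses Sudakov's minoration to convert a bound on eigenvalues into small nets. The second splits a function according to its amplitude, in the spirit of the adaptive truncation of Ossiander (1987).

Theorem 3 uses a smooth additive map that is constant on many small cubes and separates them. Its nested construction follows the idea of Whitney (1935). Encoding a cube by interleaved digits comes from the theory of superpositions (Kolmogorov, 1957; Schmidt-Hieber, 2021). We add a $d$-fold finite difference that cancels the function between the cubes. Without it, a snapshot crossing a gap would reveal many coefficients.

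Theorem 4 linearizes the composition and applies the quantitative Sard theorem of Yomdin (1983).

All losses in the upper bounds are bounded, so we may assume that $n$ is large. A bar over $\zeta$ denotes the average over snapshots.

## S2 Proof of Theorem 2

### S2.1 Preliminary Result

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_N$ be independent copies of a random linear functional $\zeta$ satisfying*

$$|\zeta(g)|\le M\|g\|_\infty,\qquad \mathbb E\zeta(g)^2\le\langle g,Ag\rangle+\lambda\|g\|^2,$$

*where $A\succeq0$ has finite rank. Let $\mathcal G$ be a finite set of functions with $\|g\|\le R$, $\|g\|_\infty\le b$ and $\log\#\mathcal G\le U$. For $1\le z\le U$, with probability at least $1-e^{-z}$,*

$$\max_{g\in\mathcal G}|\bar\zeta(g)-\mathbb E\zeta(g)|\lesssim R\log(2U)\sqrt{\frac{z\operatorname{tr}A+\lambda U}{N}}+\frac{MbU}{N}.$$

*Proof.* Write $\|g\|_A^2=\langle g,Ag\rangle$. If $G$ is a centered Gaussian vector with covariance $A$, then $\mathbb E\max_{\mathcal G}\langle g,G\rangle\le R\sqrt{\operatorname{tr}A}$. By Sudakov's minoration, a subset of $\mathcal G$ that is $\eta$-separated in $\|\cdot\|_A$ has at most $\exp(CR^2\operatorname{tr}A/\eta^2)$ elements.

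Let $u^*$ be the least integer with $2^{u^*}\ge U$. For $0\le u\le u^*$ there are therefore maps $\pi_u:\mathcal G\to\mathcal G$ that take at most $e^{2^u}$ values and satisfy

$$\|g-\pi_ug\|_A^2\lesssim2^{-u}R^2\operatorname{tr}A.$$

We take $\pi_{u^*}g=g$ and put $\pi_{-1}g=0$.

At level $u$ there are at most $\exp(2^{u+1})$ links $w=\pi_ug-\pi_{u-1}g$. Each satisfies $|\zeta(w)|\le2Mb$ and $\mathbb E\zeta(w)^2\lesssim R^2(2^{-u}\operatorname{tr}A+\lambda)$. Apply Bernstein's inequality with deviation parameter $2^{u+2}+z$ and take a union bound. With probability at least $1-e^{-z}$, all links at all levels satisfy

$$|\bar\zeta(w)-\mathbb E\zeta(w)|\lesssim R\sqrt{\frac{(2^{-u}\operatorname{tr}A+\lambda)(2^u+z)}N}+\frac{Mb(2^u+z)}N.$$

The numerator under the root is at most $2z\operatorname{tr}A+3\lambda U$. Let $u_0$ be the least integer with $2^{u_0}\ge z$. The same argument applies to the chain started at level $u_0$, with first link $\pi_{u_0}g$. That link has second moment at most $R^2(\operatorname{tr}A+\lambda)$ and deviation parameter $O(z)$, so its numerator obeys the same bound up to a constant. Since $\sum_{u=u_0}^{u^*}(2^u+z)\lesssim U$ fails only by the terms in $z$, we record their total separately: $z(u^*-u_0+1)\lesssim z\log(2U/z)\lesssim U$. Summing along this chain proves the lemma. ∎

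### S2.2 Proof of the Theorem

Write $D=D(V)$.

**Step 1: variance.** Let $\Sigma$ be the bounded positive operator with quadratic form $\mathbb E[\zeta_1^1(g)^2+\zeta_1^e(g)^2]$, and put $\lambda=D/V$. The spectral subspace of $\Sigma$ for $(\lambda,\infty)$ has dimension less than $V$, because $V$ orthonormal vectors in it would contradict the definition of $D$. Let $A$ be $\Sigma$ times the projection onto this subspace. Then

$$\Sigma\preceq A+\lambda I,\qquad\operatorname{tr}A\le D.$$

**Step 2: truncation and blocking.** Let $\bar e_i=m^{-1}\sum_j|e_{ij}|$. Convexity gives $\mathbb E\exp(\bar e_i^2/\sigma^2)\le2$. Put $M=2\sigma\sqrt{\log n}$ and $\tilde\zeta_i^e=\zeta_i^e1\{\bar e_i\le M\}$. With probability at least $1-2n^{-3}$ we have $\tilde\zeta_i^e=\zeta_i^e$ for all $i$. Also $|\mathbb E\tilde\zeta_i^e(g)|\lesssim\|g\|_\infty n^{-2}$.

Choose $S\asymp\log n$ with $\beta(S)\le n^{-4}$, and split the times into residue classes modulo $S$. A class has $N\asymp n/\log n$ members. Its joint law is within total variation distance $N\beta(S)$ of the product law (Yu, 1994). We apply Lemma 1 in each class with $z=3\log n$, and then average over classes.

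The outcome is as follows. Let $\mathcal G$ be a fixed finite set with $\|w\|\le R$, $\|w\|_\infty\le b$ and $\log\#\mathcal G\lesssim W\log n$, where $1\le W\le V$. For $\zeta\in\{\zeta^1,\tilde\zeta^e\}$, with probability at least $1-Cn^{-2}$,

$$\max_{w\in\mathcal G}|\bar\zeta(w)-\mathbb E\zeta(w)|\lesssim R\sqrt{D/n}\,\log^2n+\frac{bW\log^3n}{n}. \tag{5}$$

**Step 3: splitting by amplitude.** Let $T$ satisfy $1/n\le2^{-T}<2/n$. For $0\le t\le T$, fix a $2^{-t}$-net of $\mathfrak F$ as in (4), and let $f_t$ be a net point nearest to $f\in\mathfrak F$. Put $g=f-f^*$, $g_{-1}=0$ and

$$g_t=\operatorname{sign}(f_t-f^*)\,\bigl(|f_t-f^*|-2^{-t}\bigr)_+.$$

Pointwise, $|g_t|\le|g|$ and $|g_t-g|\le2^{1-t}$. Hence the increments $g_t-g_{t-1}$ and $g_t^2-g_{t-1}^2$ have $L_2$ norm at most $C\|g\|$ and supremum norm at most $C2^{-t}$.

As $f$ varies, these increments take at most $\exp(CW_t\log n)$ values, where $W_t=\min(V,2^{t/s})$. Note that $2^{-t}W_t\le1+V^{1-s}$.

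**Step 4: conclusion.** For each $t$ and each dyadic $R\in[1/n,C]$, apply (5) to the level-$t$ increments of norm at most $R$. There are $O(\log^2n)$ such sets. Sum over $t$, and use $|g-g_T|\le4/n$. With probability at least $1-C/n$, every $f\in\mathfrak F$ satisfies

$$\begin{aligned}
\bigl|\bar\zeta^1(g^2)-\|g\|^2\bigr|+2|\bar\zeta^e(g)|&\le C\Bigl(\|g\|+\frac1n\Bigr)\sqrt{\frac Dn}\log^3n+C\,\frac{1+V^{1-s}}n\log^4n\\
&\le\tfrac12\|g\|^2+C\varepsilon_n,
\end{aligned}$$

where $\varepsilon_n=(D+V^{1-s})\log^6n/n$.

The estimator minimizes $\bar\zeta^1(g^2)-2\bar\zeta^e(g)$. On this event, therefore, $\|\hat f-f^*\|^2\le3\|f-f^*\|^2+C\varepsilon_n$ for every $f\in\mathfrak F$. The complement of the event contributes at most $C/n$ to the expectation. ∎

## S3 Proof of Theorem 1

**Lemma 2.** *Under Assumptions 1 and 2, $D(V)\lesssim V/m+V^{1-k/d}$. Moreover, if $|\varphi|\le1_A$, then*

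$$\mathbb E\zeta_1^e(\varphi)^2\lesssim|A|\Bigl(\frac1m+I(A)\Bigr),\qquad I(A):=\sup_x\int_A|x-x'|_\circ^{k-d}\,dx'. \tag{6}$$

*Proof.* Let $\zeta$ be $\zeta_1^1$ or $\zeta_1^e$, and expand $\mathbb E\zeta(\varphi)^2$. The diagonal terms total at most $C\|\varphi\|^2/m$. Since $|\mathbb E[e_{1j}e_{1j'}\mid x_{1j},x_{1j'}]|\le\sigma^2$, the other terms equal

$$\iint S(x,x')\varphi(x)\varphi(x')\,P(dx)P(dx'),\qquad |S(x,x')|\lesssim|x-x'|_\circ^{k-d},$$

for a kernel $S$ that does not depend on $\varphi$. This gives (6).

Split $S$ at distance $\rho$. By Schur's test, the near part has operator norm at most $C\rho^k$. Since $k<d/2$, the far part has $L_2(P\otimes P)$ norm at most $C\rho^{k-d/2}$. The functions $\varphi_u\otimes\varphi_u$ are orthonormal, so the inequalities of Bessel and Cauchy–Schwarz give

$$D(V)\lesssim V/m+V\rho^k+\sqrt V\rho^{k-d/2}.$$

Take $\rho=V^{-1/d}$. ∎

We now prove part (a). The condition $k/d\le s$ gives $V\le n$ for large $n$, and also $V^{1-s}\le V^{1-k/d}$.

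**Approximation.** Let $u_t$ be the network in (3) for $f^*$ and $N=2^t$, and let $u_0=0$. Put $\phi_t=u_t-u_{t-1}$. For $B$ large, $\phi_t\in\mathcal F(B,B2^t,2^{Bt})$ and $\|\phi_t\|_\infty\le B4^{-ts}$. The clipping is then inactive, so $u_J\in\mathcal C_V$. Its error is at most $c_0V^{-s}$.

**Entropy.** Block $t$ has $O(4^t)$ parameters bounded by $n^C$, and its output is $n^C$-Lipschitz in them. It therefore has a $1/(2nJ)$-net of size $\exp(C4^t\log n)$. Given $\eta$, let $t_0\ge0$ be the least integer with $\sum_{t_0<t\le J}B4^{-ts}\le\eta/2$. Then $4^{t_0}\lesssim\min(V,\eta^{-1/s})$. Covering the first $t_0$ blocks and dropping the rest proves (4).

Theorem 2 and Lemma 2 now bound the risk by a constant times

$$V^{-2s}+\frac{V/m+V^{1-k/d}}n\log^6n\lesssim\psi_{nm}\log^6n.$$

Part (b) follows from Theorem 3, because $\kappa=K(1-k/d)$ when $d>qK$. ∎

## S4 Proof of Theorem 3

### S4.1 Preliminary Results

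**Lemma 3** (Compositions contain $d$-dimensional bumps). *Suppose that Assumption 3b holds, and let $N=2^{aK}$ with $a\in\mathbb Z^+$. There are $N^d$ disjoint cubes $Q\subset[0,1]^d$, with side between $1/(2N)$ and $1/N$, and smooth functions $\Psi_Q$ with the following properties.*

*(i) $\Psi_Q$ is supported in $Q$, is bounded by $2^d$, and equals $1$ on the concentric cube of half the side. Its derivatives of order $j$ are $O(N^j)$.*

*(ii) $\delta\sum_Q\omega_Q\Psi_Q\in\mathcal H$ for all $\omega_Q\in\{0,1\}$ and $0\le\delta\le\delta_0$. Here $\delta_0\asymp N^{-pd/K}$ if $d>qK$, and $\delta_0\ge N^{-pq-o(1)}$ otherwise.*

*Proof.* **Step 1: nested intervals.** Put $T=\lceil\sqrt a\rceil$, $a_t=\min(t^2,a)$ and $M_t=2^{a_t-a_{t-1}}$. The only interval of level $0$ is $[0,1]$.

For $t=1,\dots,T$, cut each interval of level $t-1$ into $M_t^K$ equal slots, and label them by $\{0,\dots,M_t-1\}^K$. In each slot, the concentric closed interval $I$ of relative length $1-2^{-t-1}$ is an interval of level $t$. It inherits the label $\operatorname{lab}(I)$ of its slot.

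Since $\prod_{t\ge1}(1-2^{-t-1})\ge1/2$, the length of $I$ is between $2^{-Ka_t-1}$ and $2^{-Ka_t}$. The cubes $Q$ are the products of $d$ intervals of level $T$.

**Step 2: the inner map.** For $I$ of level $t$, choose a smooth function $\chi_I$ that equals $1$ on $I$ and is supported inside its slot, with $j$-th derivative $O(2^{j(Ka_t+t)})$. Define $H:[0,1]^d\to\mathbb R^K$ by

$$H(x)=\sum_{\nu=1}^d\phi_\nu(x^{(\nu)}),\qquad \phi_\nu=\sum_{t=1}^T2^{-da_{t-1}}M_t^{-\nu}\sum_{I\text{ of level }t}\operatorname{lab}(I)\,\chi_I.$$

Within a level the supports are disjoint, so

$$\|\phi_\nu\|_{C^q}\lesssim\Theta:=\sum_{t=1}^T2^{-da_{t-1}+q(Ka_t+t)}.$$

Clearly $\Theta\ge1$. If $d>qK$, then $\Theta\le\sum_{t\ge1}2^{-d(t-1)^2+qKt^2+qt}\le C$. If $d\le qK$, then $a_{t-1}\ge a_t-2t$ gives

$$\Theta\le2^{(qK-d)a+O(\sqrt a)}=N^{q-d/K+o(1)}.$$

On each cube $Q$ the map $H$ equals a constant $z_Q$. Each coordinate of $z_Q$ is a mixed-radix expansion with radices $M_1$ ($d$ times), $M_2$ ($d$ times), and so on. Together, the digits are the labels of the sides of $Q$ and of all their ancestors. Hence the $z_Q$ are distinct points of $h\mathbb Z^K$, where $h=2^{-ad}=N^{-d/K}$.

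**Step 3: cancelling the gaps.** Choose a smooth $w:\mathbb R\to[0,h/(2d)]$ that is supported in the intervals of level $T$ and equals $h/(2d)$ on their middle halves. Its $j$-th derivative can be taken to be $O(hN^j)$. Then $\|w\|_{C^q}\lesssim hN^q\le\Theta$.

Fix a smooth $\psi:\mathbb R^K\to[0,1]$ with $\psi(0)=1$, supported in $\{|z|_\infty<1/(4d)\}$. Let $\mathbf e$ be the first unit vector. For $S\subseteq\{1,\dots,d\}$, put

$$H^S(x)=H(x)+\mathbf e\sum_{\nu\in S}w(x^{(\nu)}),\qquad \Psi_Q(x)=\sum_S(-1)^{\#S}\,\psi\Bigl(\frac{H^S(x)-z_Q}h\Bigr).$$

If $w(x^{(\nu)})=0$ for some $\nu$, the terms cancel in pairs. Otherwise $x$ lies in some cube $Q'$, and $H^S(x)$ is within $h/2$ of $z_{Q'}$. Every term then vanishes unless $Q'=Q$.

On $Q$, the argument of $\psi$ is $\mathbf e\sum_{\nu\in S}w(x^{(\nu)})/h$. On the concentric half-cube it equals $\mathbf e\,\#S/(2d)$, so only $S=\emptyset$ contributes. This proves (i).

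**Step 4: membership.** Let $G(z)=\delta\sum_Q\omega_Q\psi((\Theta z-z_Q)/h)$. Its terms have disjoint supports, so $\|G\|_{C^p}\le C$ whenever $\delta\le\delta_0:=(h/\Theta)^p$. Moreover,

$$\delta\sum_Q\omega_Q\Psi_Q=\sum_S(-1)^{\#S}\,G(H^S/\Theta).$$

Each coordinate of $H^S/\Theta$ is a sum of $d$ univariate functions with bounded $C^q$ norms.

All intermediate values are bounded. After a smooth cutoff, the maps $z_1+z_2$ and $z_1$ are therefore admissible components. We need one level for the univariate functions, $\lceil\log_2d\rceil$ levels to add them, one for $\pm G$, and $d$ to add the $2^d$ terms. This is at most $2d+2$ levels. Identity components fill the remaining ones. ∎

**Lemma 4.** *Let $\Psi_1,\dots,\Psi_V$ have disjoint supports, with $\|\Psi_v\|_\infty\le2^d$ and $\|\Psi_v\|^2\gtrsim1/V$. Suppose that $f_\omega=\delta\sum_v\omega_v\Psi_v\in\mathcal H$ for all $\omega\in\{0,1\}^V$ and $0\le\delta\le\delta_0$. If a snapshot meets at most $\Gamma$ of the supports in expectation, then*

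$$\mathcal R_{nm}\gtrsim\min\{\delta_0^2,\ V/(n\Gamma)\}.$$

*Proof.* Take $\epsilon_{ij}=0$ and $\gamma_i=\sigma_0\sum_v\xi_{iv}\Psi_v$, where $\sigma_0=2^{-d-1}\sigma$. The $\xi_{iv}$ are independent standard normal variables, independent of the design. Assumption 1b holds.

Under $f_\omega$, the data are a function of the design and of the variables $\delta\omega_v+\sigma_0\xi_{iv}$ for which snapshot $i$ meets the support of $\Psi_v$. Let $\pi_v$ be the probability of this meeting. Changing $\omega_v$ produces a Kullback–Leibler divergence of at most $n\pi_v\delta^2/(2\sigma_0^2)$. Assouad's lemma and Pinsker's inequality (Tsybakov, 2009) give

$$\mathcal R_{nm}\gtrsim\frac{\delta^2}V\sum_v\Bigl(1-\sqrt{\frac{n\pi_v\delta^2}{4\sigma_0^2}}\Bigr)\ge\delta^2\Bigl(1-\sqrt{\frac{n\Gamma\delta^2}{4\sigma_0^2V}}\Bigr).$$

Choose $\delta^2=\min\{\delta_0^2,\sigma_0^2V/(n\Gamma)\}$. ∎

### S4.2 Proof of the Theorem

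First take the usual $V=N^K$ smooth bumps of width $1/N$ in the first $K$ coordinates. Then $\delta_0\asymp N^{-p}$. A ball of radius $1/N$ meets boundedly many supports, so Assumption 2c gives $\Gamma\lesssim\min(m,N^k)$.

With $N\asymp(nm)^{1/(2p+K)}$, Lemma 4 gives the lower bound $(nm)^{-2p/(2p+K)}$. If $k<K$, the choice $N\asymp n^{1/(2p+K-k)}$ gives $n^{-2p/(2p+K-k)}$.

Next take the bumps of Lemma 3, for which $V=N^d$ and $\Gamma\lesssim N^k$. Put $\mu=\max(d/K,q)$ and choose $N\asymp n^{1/(2p\mu+d-k)}$. Lemma 4 gives

$$\mathcal R_{nm}\gtrsim n^{-\frac{2p}{2p+(d-k)/\mu}-o(1)},$$

with no $o(1)$ when $d>qK$. The three bounds together prove the theorem.

For Remark 1, multiply $\sigma_0$ by $cN^{-a}$, where $a$ is now the number of derivatives. By Lemma 3(i), the noise then has the required smoothness. The bound becomes $\min\{N^{-2pd/K},N^{d-k-2a}/n\}$. ∎

## S5 Proof of Theorem 4

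In Section S5.1 we assume $\mathcal P=\{(p,K)\}$ and $K\le d<pK$. Thus $p>1$ and $\kappa=\max\{K-k,(d-k)/p\}$.

### S5.1 Preliminary Results

We use the quantitative Sard theorem (Yomdin, 1983; Yomdin and Comte, 2004, Theorem 9.2). Let $H$ map a fixed ball containing $[0,1]^d$ to $\mathbb R^K$, with $\|H\|_{C^p}\le C$. Let $\sigma_1(x)\ge\dots\ge\sigma_K(x)$ be the singular values of $DH(x)$. Then, for $\Lambda_1\ge\dots\ge\Lambda_K>0$ and $0<\eta\le1$,

$$\mathcal N\bigl(\eta,\{H(x):\sigma_a(x)\le\Lambda_a\text{ for all }a\},|\cdot|\bigr)\lesssim\sum_{j=0}^K\Lambda_1\cdots\Lambda_j\,\eta^{-j-(d-j)/p}. \tag{7}$$

**Lemma 5.** *For such a map $H$ and $h\le1/2$, let $\mathcal A_h$ be the partition of $[0,1]^d$ into the nonempty preimages of the cells of the grid $h\mathbb Z^K$. Then*

$$\sum_{A\in\mathcal A_h}I(A)\lesssim h^{-\kappa}\log^{K+1}(1/h).$$

*Proof.* For dyadic $\rho\le1$, put

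$$F(\rho)=\sum_{A\in\mathcal A_h}\max_Q\frac{|A\cap Q|}{|Q|},$$

where $Q$ ranges over dyadic cubes of side $\rho$. Decomposing into annuli gives $\sum_AI(A)\lesssim\sum_\rho\rho^kF(\rho)$. Trivially $F(\rho)\lesssim\min(h^{-K},\rho^{-d})$. So the scales $\rho\le h$ and $\rho\ge h^{1/p}$ contribute at most $Ch^{-\kappa}$.

Now let $h\le\rho\le h^{1/p}$. Put $\Lambda=h/\rho$ and $\tau=\Lambda^{1/(p-1)}$, so that $\rho\le\tau\le1$. We claim that

$$F(\rho)\lesssim\tau^{-d}(\tau/\rho)^K\log^K(1/h). \tag{8}$$

For fixed $h$, the expression $\rho^k\tau^{-d}(\tau/\rho)^K$ is a multiple of a power of $\rho$. It equals $h^{k-K}$ at $\rho=h$ and $h^{-(d-k)/p}$ at $\rho=h^{1/p}$. Thus (8) implies the lemma.

To prove (8), define $J(x)=\prod_a\max\{1,\sigma_a(x)/\Lambda\}$. On a cube $Q$ of side $\rho$, a Taylor polynomial $\Pi$ of degree less than $p$ satisfies

$$|H-\Pi|\lesssim\rho^p\le h,\qquad|DH-D\Pi|\lesssim\rho^{p-1}\le\Lambda.$$

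Hence, on $Q$, the function $J$ is at most a constant times the sum of the absolute values of all minors of $D\Pi/\Lambda$. The empty minor counts as $1$.

On $A\cap Q$, the values of $\Pi$ lie in a cube of side $Ch$. Consider a $j\times j$ minor of $D\Pi$, and freeze the other $d-j$ variables. By Bézout's theorem, the resulting polynomial map of $\mathbb R^j$ has boundedly many nondegenerate preimages of any point. The area formula then bounds the integral of the absolute value of this minor over $A\cap Q$ by $Ch^j\rho^{d-j}=C\Lambda^j\rho^d$. Therefore $\int_{A\cap Q}J\lesssim|Q|$. Choosing $x_A\in A$ with $J(x_A)\le2\inf_AJ$, we get

$$F(\rho)\lesssim\sum_A1/J(x_A).$$

Round each $\max\{\Lambda,\sigma_a(x_A)\}$ up to a number $\Lambda_a\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$. There are $O(\log^K(1/h))$ possible vectors $(\Lambda_a)$. Fix one of them. By (7) with $\eta=\tau^p$, the corresponding points $H(x_A)$ are covered by $C\tau^{-d}\prod_a(\Lambda_a/\Lambda)$ balls of radius $\tau^p$. Each ball meets at most $C(\tau^p/h)^K=C(\tau/\rho)^K$ cells. Each corresponding $A$ contributes at most $C\prod_a(\Lambda/\Lambda_a)$. This proves (8). ∎

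**Lemma 6.** *Let $k\le pd/K$, and let $h\le h_0\le1/2$ be dyadic with $h^{-K}\le n/4$. Up to a factor $C\log^Cn$, the risk $\mathcal R_{nm}$ is at most*

$$h^{2p}+h_0^{4p-2}+\max_{h\le\eta\le h_0}\eta^p\sqrt{\frac{\eta^{-K}/m+\eta^{-\kappa}}n}+\frac{h_0^{2p}h^{-K}}n+\frac{h_0^{-K}/m+h_0^{-K(1-k/d)}}n. \tag{9}$$

*Proof.* **Step 1: skeletons.** Put $b=h_0^p$ and $\Omega=[-C_0,C_0]^K$. A member of $\mathcal H$ is a full $K$-ary tree with a component $u_v$ at each node $v$ and coordinates at the leaves. For $x\in[0,1]^d$, all arguments lie in $\Omega$.

The set of components has a $b$-net in the supremum norm on $\Omega$, made of components, with at most $\exp(Ch_0^{-K})$ members (Kolmogorov and Tikhomirov, 1959). A *skeleton* is a tree all of whose components lie in this net. There are at most $\exp(Ch_0^{-K})$ skeletons. Components are Lipschitz, so the skeletons form a $Cb$-net of $\mathcal H$. The same argument at other scales gives $\log\mathcal N(\eta,\mathcal H,\|\cdot\|_\infty)\lesssim\eta^{-1/s}$.

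For a skeleton $\bar f$ with components $\bar u_v$, let $\bar H_v(x)$ be the argument of node $v$. Let $W_v(x)$ be the derivative of the output of the tree with respect to the output of that node. The maps $\bar H_v$ have bounded $C^p$ norms, and the functions $W_v$ are bounded.

**Step 2: linearization.** Let $u_v$ and $H_v$ be the components and arguments of $f^*$. Let $\bar f$ be the skeleton obtained by rounding each $u_v$ to the net, and put $\Delta_v=u_v-\bar u_v$.

We have $|H_v-\bar H_v|\lesssim b$. Interpolation between $C^0$ and $C^p$ gives $|\nabla\Delta_v|\lesssim b^{1-1/p}$ on $\Omega$. Since $2-1/p\le\min(p,2)$, Taylor's theorem yields

$$u_v(H_v)-\bar u_v(\bar H_v)=\Delta_v(\bar H_v)+\nabla\bar u_v(\bar H_v)\cdot(H_v-\bar H_v)+O(b^{2-1/p}).$$

Induction over the tree gives

$$f^*=\bar f+\sum_vW_v\,\Delta_v(\bar H_v)+O(h_0^{2p-1}). \tag{10}$$

**Step 3: a linear model.** Let $h_j=2^{-j}h_0$ and $h_J=h$. Put $\Pi_0=0$. For $j\ge1$, let $\Pi_j$ be the piecewise Taylor approximation of $\Delta_v$, of degree less than $p$, on the cells of side $h_j$ in $\Omega$. Then $|\Delta_v-\Pi_j|\lesssim h_j^p$ for all $j\ge0$.

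Let $\mathcal B_j$ consist of the monomials of degree less than $p$, rescaled to a cell of side $h_j$ and set to zero outside it. The difference $\Pi_j-\Pi_{j-1}$ has coefficients $O(h_j^p)$ in this basis. For every skeleton, define

$$\mathcal E(\bar f)=\Bigl\{\bar f+\sum_v\sum_{j=1}^J\sum_{\varphi\in\mathcal B_j}a_{vj\varphi}\,W_v\,\varphi(\bar H_v):\ |a_{vj\varphi}|\le Ch_j^p\Bigr\}.$$

Its members are uniformly within $Cb$ of $\bar f$. By (10), for the skeleton of $f^*$ it contains a function $f^\circ$ with $\|f^\circ-f^*\|_\infty\lesssim h^p+h_0^{2p-1}$.

**Step 4: first half of the sample.** For each skeleton, compute the least squares estimator over $\mathcal E(\bar f)$ from the first $\lfloor n/2\rfloor$ snapshots. Let $\tilde f$ be the estimator for the skeleton of $f^*$. Then

$$\bar\zeta^1\bigl((\tilde f-f^*)^2\bigr)\le\|f^\circ-f^*\|_\infty^2+2\bar\zeta^e(\tilde f-f^\circ).$$

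We bound the last term coefficient by coefficient. By (6), the Cauchy–Schwarz inequality and Lemma 5 applied to each $\bar H_v$,

$$\begin{aligned}
\mathbb E|\bar\zeta^e(\tilde f-f^\circ)|&\lesssim\sum_{v,j}h_j^p\sum_{A\in\mathcal A_{h_j}}\sqrt{\frac{|A|\,(1/m+I(A))}n}\\
&\lesssim\log^Cn\sum_jh_j^p\sqrt{\frac{h_j^{-K}/m+h_j^{-\kappa}}n}.
\end{aligned}$$

It remains to pass to the population norm. For $g=f-f^*$ with $f\in\mathcal E(\bar f)$, the variables $\zeta_i^1(g^2)$ lie in $[0,Cb^2]$ and have mean $\|g\|^2$. Bernstein's inequality gives

$$\mathbb P\bigl(\|g\|^2-2\bar\zeta^1(g^2)>z\bigr)\le e^{-cnz/b^2}.$$

The set $\mathcal E(\bar f)$ has a $b/n$-net of size $\exp(Ch^{-K}\log n)$. Hence

$$\mathbb E\sup_g\bigl(\|g\|^2-2\bar\zeta^1(g^2)\bigr)_+\lesssim b^2h^{-K}\log n/n.$$

So $\mathbb E\|\tilde f-f^*\|^2$ is bounded by the first four terms of (9), up to $C\log^Cn$.

**Step 5: second half of the sample.** Condition on the first half. The estimators of Step 4 form a class of at most $\exp(Ch_0^{-K})$ functions, each uniformly within $Cb$ of $\mathcal H$. This class satisfies (4) with $V=h_0^{-K}=b^{-1/s}$. For $\eta\ge2Cb$ use the entropy of $\mathcal H$, and for smaller $\eta$ use the cardinality.

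Select a member by least squares on the second half. Theorem 2 and Lemma 2 add the last term of (9). ∎

### S5.2 Proof of the Theorem

The lower bounds follow from Theorem 3. For $d\ge pK$, the upper bounds follow from Theorem 1(a), and the second term of $\psi_{nm}$ dominates when $m\ge n$. So let $d<pK$. Scales below are rounded to dyadic values.

**Part (a).** Since $K<d<pK$, we have $\kappa<K(1-k/d)$. Put

$$\eta_n=n^{-1/(2p+K(1-k/d))},\qquad h_0\asymp\eta_n^{1-\varepsilon},\qquad h\asymp\eta_n^{1+\varepsilon}.$$

Note that $\eta_n^{-K}/n=\eta_n^{2p-kK/d}\le\eta_n^p$. For small $\varepsilon$, therefore, $h^{-K}\le n/4$ and $h^{-K}/m\le1$.

At $\varepsilon=0$, the three middle terms of (9) are smaller than $\eta_n^{2p}$ by a positive power of $n$. By continuity of the exponents, they remain so for small $\varepsilon>0$. For such $\varepsilon$, the first and last terms are also smaller by a positive power of $n$.

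**Part (b).** Here $k\le p\le pd/K$. Choose

$$h^{2p}\asymp(nm)^{-\frac{2p}{2p+K}}+n^{-\frac{2p}{2p+\kappa}},\qquad h_0\asymp h^{p/(2p-1)}.$$

Then $(h^{-K}/m+h^{-\kappa})/n\lesssim h^{2p}$. Also $h^{-K}=o(n)$, because $2p+\kappa>K$. We check that each remaining term of (9) is $O(h^{2p})$.

- The second term is of this order by the choice of $h_0$.
- In the third term the maximum is attained at $\eta=h$, because $K\ge\kappa\ge K-k\ge2p$.
- For the fourth term, $h_0^{2p}h^{-K}\lesssim h^{p-K}\le h^{k-K}\le h^{-\kappa}$.
- For the fifth term, $h_0^{-K}\le h^{-K}$. Since $d<pK$ and $K\ge2k$, we also have $\frac{p}{2p-1}K(1-k/d)\le\frac{pK-k}{2p-1}\le K-k\le\kappa$. ∎

## S6 Gaussian Fields Satisfying Assumption 2

Consider the example of Section 3.1. The shift $U_i$ makes $P$ uniform, which gives part a.

Given two sites $t,t'$, let $v\asymp|t-t'|^{2\alpha}$ be the variance of one coordinate of the increment. The pair of covariates has a wrapped Gaussian density, bounded by $Cv^{-d/2}\exp(-|x-x'|_\circ^2/(4v))$. Integrating over the sites gives $C|x-x'|_\circ^{k_0/\alpha-d}$. This is part b.

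For part c, divide $[0,1]^{k_0}$ into $O(\rho^{-k})$ cubes of side at most $\rho^{1/\alpha}$. By Dudley's entropy bound and Gaussian concentration, the diameter of the image of each cube, divided by $\rho$, has bounded $d$-th moment. Each image therefore has bounded expected $\rho$-covering number. ∎
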